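# Jointly Optimal Control Plans and the Limit of Variance Reduction in Nonrecursive Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a process follows a linear structural equation model whose diagram may contain cycles, and that treatments are to be set from covariates and from their own descendants so as to keep responses near a target. Kuroki and Cai (2007) optimized such a plan with its feedback coefficients held fixed. We optimize all coefficients under their condition on the loop gain, for any number of treatments and any quadratic loss in the measured descendants. The optimum has a closed form in total effects and observed moments, and for Gaussian disturbances no nonlinear plan does better. We then require instead that the whole path coefficient matrix be convergent. This yields a sharp lower bound governed by the cycles of the diagram. When one treatment may use all its descendants, it also yields the exact infimum of the generalized variance, on every diagram and for almost all path coefficients.

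## 1 INTRODUCTION

A control plan replaces the structural equation of a treatment by a chosen rule. If the rule uses variables that the treatment affects, it creates a feedback loop. Strong feedback suppresses variation, but it can also prevent the process from reaching an equilibrium. The basic question is therefore how much variation a stable plan can remove.

For recursive models, Kuroki and Miyakawa (2003) and Kuroki et al. (2003) studied plans based on covariates, and Tanaka et al. (2011) minimized weighted sums of variances by quadratic programming. For nonrecursive models, Kuroki and Cai (2007) considered the plan $X=x+a'F+b'W+\epsilon^*$, where $F$ consists of descendants of $X$, including the response $Y$, and $W$ consists of covariates. Let $\gamma$ be the total effect of $X$ on $F$. Their Theorem 1 selects $b$ for a *given* $a$ with $|a'\gamma|<1$. Kuroki (2012, 2017) treated several treatments, and the later paper also covers counterfactual queries and responses outside $F$. Its optimal plan is again defined for a given $a$.

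The choice of $a$ is where stability matters, and with several treatments it is a nonconvex problem. To our knowledge it has not been solved beyond special cases, such as the two-variable loop in the example of Kuroki and Cai (2007). Two further points need attention. Their formula for $b$ need not minimize the variance when $F$ has more than one element. Also, $|a'\gamma|<1$ is neither necessary nor sufficient for convergence of the new path coefficient matrix. Section 4 gives examples of both.

In this paper, we first solve the joint problem (Theorem 1). In the setting of Kuroki and Cai, the least variance subject to $|a'\gamma|\le r$ is

$$\frac{\gamma_y^2}{(1+r)^2}\left(\frac1{\gamma'\Omega^{-1}\gamma}+\operatorname{var}(\epsilon^*)\right),$$

where $\gamma_y$ is the total effect on $Y$ and $\Omega$ is the residual covariance matrix of $F-\gamma X$ given $W$. With several treatments, the optimum is a geometric mean of eigenvalues. Next, we determine the limit imposed by convergence of the whole matrix (Theorems 2 and 3). Finally, we work through three small models.

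The proofs use the geometric mean decomposition of Jiang et al. (2005), a polynomial inequality of Qazi (1992), and a controllability theorem of Hosoe (1980). For nonlinear plans we adapt the entropy method for limits of feedback, which has been developed for disturbances that vary over time (Martins and Dahleh, 2008; Fang, 2014).

## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

A path diagram is a directed graph without self-loops on a set $V$ of variables. It represents the model

$$V=\mu+AV+\epsilon, \tag{1}$$

where $A_{ij}=0$ unless there is an arrow from $V_j$ to $V_i$, and $I-A$ is nonsingular. The disturbances have mean zero and finite variances. They may be correlated.

The symbols $\mu_f$, $\Sigma_{fw}$, $B_{fw}=\Sigma_{fw}\Sigma_{ww}^{-1}$ and $\Sigma_{fx\cdot w}=\Sigma_{fx}-B_{fw}\Sigma_{wx}$ denote means, covariances, regression coefficients and residual covariances in the *observational* distribution. The symbols $E$ and $\operatorname{var}$ refer to the distribution under a plan. We write $\rho(\cdot)$ for the spectral radius and $Q^+$ for the Moore–Penrose inverse of $Q$.

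### 2.2 STABLE CONDITION

Model (1) is stable when $A$ is convergent, that is, when $\rho(A)<1$ (Bentler and Freeman, 1983). Equivalently, $\det(I-zA)$ has no zero in $|z|\le1$.

This polynomial reflects the diagram. By the permutation expansion of a determinant, its coefficient of $z^j$ is a signed sum over families of vertex-disjoint directed cycles covering exactly $j$ vertices. The coefficient vanishes if there is no such family.

## 3 CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

Partition $V$ into a vector $X$ of $m$ treatments and two sets $S$ and $T$, with no arrow from $S\cup X$ into $T$. Usually $S$ consists of the descendants of $X$. The variables available for control are $F=\Pi S$, where $\Pi$ selects coordinates, and a possibly empty set $W\subset T$.

Assume that $I-A_{ss}$ is nonsingular. Solving the equations for $S$ gives

$$F=\Gamma X+\xi,\qquad \Gamma=\Pi\tau_{sx},\qquad \tau_{sx}=(I-A_{ss})^{-1}A_{sx}. \tag{2}$$

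Here $\Gamma$ is the matrix of total effects. The vector $(\xi,W)$ depends only on the disturbances of $S$ and $T$, so no intervention on $X$ changes it. We assume that its covariance matrix is positive definite and that $\Gamma$ has rank $m$.

A control plan replaces the equations for $X$ by

$$X=h(F,W)+\epsilon^*. \tag{3}$$

The function $h$ is measurable, and continuously differentiable in $F$. The error $\epsilon^*$ is independent of the other disturbances and has mean zero and a given covariance matrix $\Sigma_*$, possibly zero. The plan is *linear* if $h$ is affine. Put

$$K=\frac{\partial h}{\partial F},\qquad L=K\Gamma,\qquad A^*=\begin{pmatrix}A_{ss}&A_{sx}\\K\Pi&0\end{pmatrix}.$$

An equilibrium is any random pair $(X,F)$ satisfying (2) and (3). A nonlinear plan is always considered together with one of its equilibria, at which $K$ is evaluated. Uniqueness of the equilibrium is not required.

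**DEFINITION (STABLE PLANS)**

For $0\le r<1$, a plan is *$r$-stable* if $\rho(L)\le r$ almost surely. It is *fully stable* if $\rho(A^*)<1$ almost surely. □

For a linear plan with $m=1$, being $r$-stable for some $r$ is the condition $|a'\gamma|<1$ of Kuroki and Cai. It describes an operator who lets the process settle before revising the treatments. Indeed, suppose that $A_{ss}$ is convergent and that the equations for $S$ are iterated $k$ times between revisions. The transition matrix from one revision to the next is

$$A_{ss}^k+(I-A_{ss}^k)\tau_{sx}K\Pi,$$

and its spectral radius tends to $\rho(\tau_{sx}K\Pi)=\rho(L)$. Thus every $r$-stable linear plan converges if it is revised slowly enough. Full stability describes simultaneous iteration of all the equations.

Given a target $t$ and a positive semidefinite matrix $H$, we minimize the loss

$$\ell=E\{(F-t)'H(F-t)\}.$$

If $Y$ is the first element of $F$ and $H=e_1e_1'$, where $e_1$ is the first unit vector, this is the squared bias of $Y$ plus its variance.

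### 3.2 FORMULATION

Let $B=B_{fw}-\Gamma B_{xw}$. The linear regression of $\xi$ on $W$ and its residual covariance matrix are

$$\hat\xi=\mu_f-\Gamma\mu_x+B(W-\mu_w),$$

$$\Omega=\Sigma_{ff\cdot w}-\Gamma\Sigma_{xf\cdot w}-\Sigma_{fx\cdot w}\Gamma'+\Gamma\Sigma_{xx\cdot w}\Gamma'.$$

Define

$$N_0=(\Gamma'\Omega^{-1}\Gamma)^{-1},\qquad N=N_0+\Sigma_*,\qquad G=N_0\Gamma'\Omega^{-1},$$

$$Q=\Gamma'H\Gamma,\qquad J=Q^+\Gamma'H+(I-Q^+Q)G,\qquad H_0=H-J'QJ.$$

Then $G\Gamma=J\Gamma=I$. The columns of $\Gamma'H$ lie in the range of $Q$, so $QJ=\Gamma'H$ and $H_0\Gamma=0$. By (2), the quantity $(F-t)'H_0(F-t)$ is therefore the same under every plan as in the observational model. Hence

$$\ell=\ell_0+E(R'QR),\qquad R=J(F-t), \tag{4}$$

where $\ell_0=\operatorname{tr}(H_0\Sigma_{ff})+(\mu_f-t)'H_0(\mu_f-t)$ is the part of the loss that no treatment can affect.

The optimal plan is built from the following decomposition.

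**LEMMA 1 (Jiang et al., 2005)**

Every nonsingular real $m\times m$ matrix $D$ can be written as $O_1\Lambda O_2'$, where $O_1,O_2$ are orthogonal and $\Lambda$ is upper triangular with all diagonal entries equal to $s=|\det D|^{1/m}$.

**PROOF**

Since $s$ lies between the extreme singular values, some unit vector $v$ has $\|Dv\|=s$. In orthonormal bases beginning with $v$ and $Dv/s$, the first column of $D$ is $se_1$. The remaining diagonal block has determinant $\pm s^{m-1}$, and induction applies. □

**THEOREM 1**

Let $0\le r<1$.

(i) The infimum of the loss over all $r$-stable linear plans is

$$\ell_0+\frac{m\,(\det Q\,\det N)^{1/m}}{(1+r)^2}. \tag{5}$$

(ii) If $Q$ is nonsingular, the infimum is attained by

$$X=G(F-\hat\xi)-\Theta J(F-t)+\epsilon^*, \tag{6}$$

where $\Theta$ is given by (10) and (11) below with $s=1+r$.

(iii) If $(\xi,W,\epsilon^*)$ is Gaussian, no $r$-stable plan, linear or nonlinear, has a loss below (5).

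**PROOF: THE LOWER BOUND FOR LINEAR PLANS**

We prove a more general statement for later use. Suppose that $|\det(I-L)|\le\Delta$ almost surely, where $\Delta>0$, and that either the plan is linear or $(\xi,W,\epsilon^*)$ is Gaussian. Then

$$\ell\ge\ell_0+m\left(\frac{\det Q\,\det N}{\Delta^2}\right)^{1/m}. \tag{7}$$

For an $r$-stable plan we can take $\Delta=(1+r)^m$, which gives the lower bounds in (i) and (iii).

If $Q$ is singular, (7) follows from (4). If $Q$ is nonsingular and $E\|R\|^2=\infty$, the loss is infinite. So assume that $\Psi=E(RR')$ is finite. The arithmetic-geometric mean inequality gives $\operatorname{tr}(Q\Psi)\ge m(\det Q\det\Psi)^{1/m}$, and it suffices to prove

$$\det\Psi\ge\det N/\Delta^2. \tag{8}$$

Set

$$\zeta=G(\xi-\hat\xi),\qquad \eta=\xi-\Gamma\zeta,\qquad C=(\eta,W),\qquad U=\zeta+\epsilon^*.$$

We have $\operatorname{var}(\zeta)=N_0$, $\operatorname{cov}(\zeta,W)=0$ and $\operatorname{cov}(\zeta,\eta)=G\Omega-N_0\Gamma'=0$. Thus $U$ has mean zero and covariance matrix $N$, and is uncorrelated with $C$.

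With $Z=X+\zeta$, we have $F=\Gamma Z+\eta$ and $R=Z+J(\eta-t)$. Equation (3) becomes $Z-h(\Gamma Z+\eta,W)=U$. Substituting $Z=R-J(\eta-t)$, we write this as

$$\Phi_C(R)=U. \tag{9}$$

Each map $\Phi_c:\mathbb R^m\to\mathbb R^m$ is continuously differentiable, and the Jacobian matrix of $\Phi_C$ at $R$ is $I-L$.

For a linear plan, (9) says that $(I-L)R=U+u(C)$ with $u$ affine. The cross moments of $U$ and $u(C)$ vanish, so $(I-L)\Psi(I-L)'-N$ is positive semidefinite. Taking determinants proves (8).

**PROOF: THE LOWER BOUND FOR NONLINEAR PLANS**

In the Gaussian case, $U$ is independent of $C$ and has the centered normal density $\varphi_N$ with covariance matrix $N$. Condition on $C=c$. For almost every $c$, the vector $R$ lies almost surely in the closed set on which the Jacobian determinant of $\Phi_c$ has absolute value at most $\Delta$. For any compact subset $\mathcal B$ of that set,

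$$P(R\in\mathcal B\mid c)\le\int_{\Phi_c(\mathcal B)}\varphi_N(u)\,du\le\Delta\int_{\mathcal B}\varphi_N(\Phi_c(z))\,dz.$$

The first step uses (9). The second is the change of variables inequality, which does not require injectivity.

By inner regularity, $R$ has a conditional density bounded by $\Delta\,\varphi_N\circ\Phi_c$. In particular $\Psi$ is positive definite, and

$$E\,\frac{\varphi_\Psi(R)}{\varphi_N(U)}=E\,\frac{\varphi_\Psi(R)}{\varphi_N(\Phi_C(R))}\le\Delta\int\varphi_\Psi(z)\,dz=\Delta.$$

Since $E(R'\Psi^{-1}R)=E(U'N^{-1}U)=m$, Jensen's inequality gives

$$\frac12\log\frac{\det N}{\det\Psi}=E\log\frac{\varphi_\Psi(R)}{\varphi_N(U)}\le\log\Delta.$$

This is (8).

**PROOF: THE OPTIMAL PLAN**

Let $s>0$, and now let $\Psi$ be any positive definite matrix with $\det\Psi=\det N/s^{2m}$. Apply Lemma 1 to $\Psi^{-1/2}N^{1/2}$, whose determinant is $s^m$, and put

$$\Psi^{-1/2}N^{1/2}=O_1\Lambda O_2',\qquad \Theta=N^{1/2}O_2O_1'\Psi^{-1/2}. \tag{10}$$

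Then $\Theta\Psi\Theta'=N$. Also $\Psi^{-1/2}\Theta\Psi^{1/2}=O_1\Lambda O_1'$, so every eigenvalue of $\Theta$ equals $s$.

Plan (6) has $L=(G-\Theta J)\Gamma=I-\Theta$, whose eigenvalues all equal $1-s$. Since $I-L$ is nonsingular, the plan has a unique equilibrium. Because $G(F-\hat\xi)=X+\zeta$, equation (6) reduces to $\Theta R=U$. Therefore $E(R)=0$ and $\operatorname{var}(R)=\Psi$.

If $Q$ is nonsingular, choose

$$\Psi=s^{-2}(\det Q\,\det N)^{1/m}Q^{-1}. \tag{11}$$

By (4), the loss is

$$\ell_0+m(\det Q\,\det N)^{1/m}/s^2. \tag{12}$$

For $s=1+r$, the plan is $r$-stable and attains (5).

If $Q$ is singular, use $Q+\varepsilon I$ in place of $Q$ in (11). Then

$$\operatorname{tr}(Q\Psi)\le m\{\det(Q+\varepsilon I)\det N\}^{1/m}/s^2,$$

which tends to zero as $\varepsilon\downarrow0$. □

Several properties of this solution are worth noting.

First, (5) and (6) depend on the model only through $\Gamma$ and the observed moments of $(F,X,W)$. They are identified whenever the total effects are, for instance by instrumental variables.

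Second, the proof describes all optimal trade-offs. Every positive definite matrix giving equality in (8), with $\Delta=(1+r)^m$, is the covariance matrix of $R$ under some $r$-stable plan.

Third, the loss of (6) depends only on the first two moments. By (iii), this plan is minimax over all distributions with those moments, even against nonlinear plans.

Finally, the rank assumption is no restriction for Theorem 1. If $\Gamma=\Gamma_1\Gamma_2$ is a rank factorization, regard $\Gamma_2X$ as the treatment. The matrices $K\Gamma$ and $\Gamma_2K\Gamma_1$ have the same nonzero eigenvalues.

Taking $H=e_1e_1'$ gives the following result, since then $H_0=0$ and $Q$ has rank one.

**COROLLARY 1**

Let $Y$ be the first element of $F$, and suppose that the total effect $\gamma_y$ of $X$ on $Y$ is nonzero. If $m=1$, write $\Gamma=\gamma$. The least variance of $Y$ under an $r$-stable linear plan is $\gamma_y^2N/(1+r)^2$. It is attained by

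$$a=\frac{\Omega^{-1}\gamma}{\gamma'\Omega^{-1}\gamma}-\frac{1+r}{\gamma_y}\,e_1,\qquad b'=-\frac{\gamma'\Omega^{-1}B}{\gamma'\Omega^{-1}\gamma},$$

and the intercept in (6) puts the mean on target. If $m\ge2$, the infimum of the variance is zero, even for $r=0$. □

For comparison, let $m=1$, fix $a$, and put $v'=e_1'(I-\gamma a')^{-1}$. Then $Y=v'\{\gamma(x+b'W+\epsilon^*)+\xi\}$, so the best $b$ for this $a$ is $b'=-v'B/v'\gamma$. Kuroki and Cai give $b'=-\gamma'B/\gamma'\gamma$. The two agree when $\gamma b'+B=0$ is solvable, as it is for $F=\{Y\}$, but can differ otherwise.

The same argument handles a response that is not available for control, a case allowed by Kuroki (2017).

**COROLLARY 2**

Let $Y$ be any element of $S$, and write $Y=\tau'X+\xi_y$ as in (2), with $\tau\ne0$. Regress $\xi_y$ on $\zeta$, $C$ and a constant. Let $\beta$ be the coefficient of $\zeta$ and $\sigma^2$ the residual variance. The infimum of $E(Y-t_y)^2$ over $r$-stable linear plans is the minimum of

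$$\sigma^2+(v-\tau+\beta)'N_0(v-\tau+\beta)+v'\Sigma_*v, \tag{13}$$

taken over $v/\tau\in[(1+r)^{-1},(1-r)^{-1}]$ if $m=1$, and over all $v\in\mathbb R^m$ if $m\ge2$.

**PROOF**

Put $v=(I-L')^{-1}\tau$. Since $(I-L)Z-U$ is affine in $C$, the difference $Y-t_y$ is the sum of four orthogonal terms: the regression residual, $(v-\tau+\beta)'\zeta$, $v'\epsilon^*$, and an affine function of $C$. Thus (13) is a lower bound for a given $L$.

Both $Z=G(F-\hat\xi)$ and $\eta=F-\Gamma Z$ are affine in $(F,W)$. Hence $h=LZ+u(C)$ is a linear plan with $K\Gamma=L$ for every affine $u$. The function $u$ contributes $v'u(C)$ to $Y$. As $v\ne0$, it can be chosen to cancel the fourth term.

It remains to find the range of $v$, which is clear for $m=1$. For $m\ge2$, take any $v$ not proportional to $\tau$. Choose $w$ with $w'\tau=1$ and $w'(v-\tau)=0$, and set $L'=(v-\tau)w'$. Then $L^2=0$ and $(I-L')^{-1}\tau=v$. Such vectors $v$ are dense. □

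### 3.3 FULLY STABLE PLANS

Suppose first that $S$ contains no cycle and that all directed paths from $X$ to $F$ through $S$ have the same length $k$. Then $\det(I-zA^*)=\det(I-z^{k+1}L)$, so full stability means $\rho(L)<1$, and the infimum is (5) with $r=1$. In other diagrams the two conditions can differ.

Let $S_0$ consist of $F$ and the vertices having a directed path to $F$ within $S$. Form a graph on $S_0\cup X$ by deleting the arrows into $X$ and adding all arrows from $F$ to $X$. It has a cycle because $\Gamma\ne0$. Define:

- $g\ge2$, the length of its shortest directed cycle;
- $\nu$, the largest number of its vertices covered by vertex-disjoint directed cycles;
- $\delta=|\det(I-A_{s_0s_0})|>0$, which equals one if $S_0$ contains no cycle.

Finally, put

$$\kappa_\nu=\left(\frac{\nu}{\lceil\nu/2\rceil}\right)^{\lceil\nu/2\rceil},\qquad \kappa=\min\{2^{\nu/g},\kappa_\nu\}.$$

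The bound $2^{\nu/g}$ in the next lemma is a case of an inequality of Qazi (1992). Odd degrees with $g=2$ are discussed by Qazi (2007). We prove everything that we use.

**LEMMA 2**

Let $p$ be a real polynomial of degree at most $\nu$ with no zero in $|z|<1$, and suppose that $p(z)=1+O(z^g)$ at the origin. Then $0\le p(1)\le\kappa$. For $g=2$, the value $\kappa_\nu$ is attained by

$$q_\nu(z)=\begin{cases}(1+z^2)^{\nu/2},&\nu\text{ even},\\[2pt] \left(1+\frac{\nu-1}{\nu+1}z\right)\left(1-\frac{2}{\nu+1}z+z^2\right)^{(\nu-1)/2},&\nu\text{ odd}.\end{cases}$$

**PROOF**

The polynomial is positive on $[0,1)$. Write $p(z)=\prod_{i=1}^\nu(1-\lambda_iz)$ with $|\lambda_i|\le1$. The function

$$f(z)=\frac1\nu\sum_i\frac{1+\lambda_iz}{1-\lambda_iz}=1-\frac{2z}{\nu}\frac{d}{dz}\log p(z)$$

has positive real part in the unit disk and equals $1+O(z^g)$. Schwarz's lemma gives $|(1-f)/(1+f)|\le|z|^g$. For $0<z<1$, it follows that $f(z)\ge(1-z^g)/(1+z^g)$, that is,

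$$\frac{d}{dz}\log p(z)\le\frac{\nu z^{g-1}}{1+z^g}.$$

Integration gives $p(1)\le2^{\nu/g}$. For even $\nu$, this is at most $\kappa_\nu$.

For odd $\nu$, some $\lambda_i$ is real, say $\lambda_1$. Since $\sum_i\lambda_i=0$,

$$\sum_{i\ge2}|1-\lambda_i|^2\le2(\nu-1)+2\lambda_1.$$

The arithmetic-geometric mean inequality gives

$$p(1)\le(1-\lambda_1)\left(2+\frac{2\lambda_1}{\nu-1}\right)^{(\nu-1)/2}.$$

The right side is a product of $(\nu+1)/2$ nonnegative numbers with sum $\nu$, so it is at most $\kappa_\nu$.

Finally, the displayed factors show that $q_\nu$ has no linear term and no zero in $|z|<1$, and that $q_\nu(1)=\kappa_\nu$. □

**THEOREM 2**

(i) Every fully stable linear plan satisfies

$$\ell\ge\ell_0+m(\det Q\,\det N)^{1/m}(\delta/\kappa)^{2/m}. \tag{14}$$

If $(\xi,W,\epsilon^*)$ is Gaussian, so does every fully stable nonlinear plan.

(ii) Fix $\Gamma$, $H$, $t$, $\Sigma_*$ and the first two moments of $(\xi,W)$, with $Q$ nonsingular. Fix $g\ge2$ and a positive multiple $\nu$ of $mg$. Over all models with these data and $\delta=1$, and all their fully stable linear plans, the infimum of the loss equals the right side of (14).

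**PROOF: THE BOUND**

After the intervention, no arrow goes from $S\setminus S_0$ into $S_0\cup X$. Thus the principal submatrix $A_0^*$ on $S_0\cup X$ is a diagonal block in a block triangular form of $A^*$, and is convergent. By Section 2.2, Lemma 2 applies to $p(z)=\det(I-zA_0^*)$. Taking a Schur complement gives

$$p(1)=\delta\,|\det(I-L)|. \tag{15}$$

Now apply (7) with $\Delta=\kappa/\delta$.

**PROOF: SHARPNESS**

Let $d=\nu/m$ and $0<\theta<1$. Put

$$q(z)=(1+\theta z^g)^{d/g},\qquad s=q(1),\qquad \phi(z)=\frac{q(z)-1}{s-1}=\sum_{j=g}^d\phi_jz^j.$$

Consider the model with $m$-dimensional intermediate variables

$$M_0=X,\qquad M_j=M_{j-1}+\epsilon_j\quad(1\le j\le d-2),\qquad F=\Gamma\sum_{j=g}^d\phi_jM_{j-2}+\xi^0.$$

It has $\delta=1$, and its total effect is $\Gamma$ because $\phi(1)=1$. The vector $\xi$ equals $\xi^0$ plus a linear combination of the $\epsilon_j$. Take the $\epsilon_j$ independent of each other and of $W$, with variances so small that the covariance matrix $\Omega_1$ of this combination leaves $\Omega-\Omega_1$ positive definite. Let $\xi^0$ be $\hat\xi$ plus an independent centered vector with covariance matrix $\Omega-\Omega_1$. Then $(\xi,W)$ has the prescribed moments.

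Use plan (6) with (10) and (11) for this $s$. All eigenvalues of $L$ equal $1-s$, so a Schur complement gives

$$\det(I-zA^*)=\det(I-\phi(z)L)=q(z)^m.$$

This has no zero in $|z|\le1$, so the plan is fully stable.

Every cycle splits at the treatments into pieces having between $g$ and $d$ vertices. Thus no cycle is shorter than $g$, and disjoint cycles cover at most $md=\nu$ vertices. Both values occur, since $q^m$ has nonzero coefficients at $z^g$ and $z^\nu$.

The loss is (12), and $s^m\to2^{\nu/g}\ge\kappa$ as $\theta\uparrow1$. Together with (i), this proves (ii). □

For one treatment and an acyclic $S_0$, the numbers $g-1$ and $\nu-1$ are the lengths of the shortest and longest paths from $X$ to $F$. Theorem 2 then gives $\operatorname{var}(Y)\ge4^{-\nu/g}\gamma_y^2N$. The factor $1/4$ seen in the example of Kuroki and Cai can thus be beaten only when paths have different lengths.

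The next result shows that $\kappa_\nu$ is the exact constant on every diagram when all descendants are available. Its proof is a pole assignment argument based on the following fact.

**LEMMA 3 (Hosoe, 1980)**

Let $m=1$, and suppose that every vertex of $S$ is reachable from $X$. For Lebesgue-almost all coefficients on the arrows, the dimension of $\mathcal K=\operatorname{span}\{A_{ss}^jA_{sx}:j\ge0\}$ equals the largest number of vertices of $S$ covered by a vertex-disjoint family consisting of directed cycles in $S$ and at most one directed path starting at $X$. □

**THEOREM 3**

Let $m=1$, and let $F=S$ be the set of all descendants of $X$. For every path diagram and almost all path coefficients,

$$\inf\det\operatorname{var}(S)=\left(\frac{\delta}{\kappa_\nu}\right)^2D_0,$$

where the infimum is over fully stable linear plans, and $D_0$ is the infimum of the same determinant over linear plans with $a=0$.

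If also $\gamma_y\ne0$, the ratio of the infimum of $\operatorname{var}(Y)$ to the bound (14) tends to one as $\operatorname{var}(\epsilon^*)\to\infty$. Thus the constant in (14) cannot be improved on any such diagram.

**PROOF**

Here $S_0=S$, $g=2$ and $\kappa=\kappa_\nu$. Take disjoint cycles covering $\nu$ vertices, and delete the arrow into $X$ if there is one. What remains is a family as in Lemma 3 covering at least $\nu-1$ vertices of $S$. Hence $\dim\mathcal K\ge\nu-1$ for almost all coefficients. Fix such coefficients.

For small $z$,

$$p_a(z):=\det(I-zA^*)=\det(I-zA_{ss})\Big(1-\sum_{j\ge0}z^{j+2}a'A_{ss}^jA_{sx}\Big).$$

The map $a\mapsto p_a$ is affine, and its linear part has kernel $\mathcal K^\perp$. Its image therefore has dimension at least $\nu-1$. By Section 2.2, the image lies in the affine space of polynomials $1+c_2z^2+\dots+c_\nu z^\nu$, which has dimension $\nu-1$. So it is that whole space.

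For $0<\theta<1$, we can thus solve the linear equations $p_a(z)=q_\nu(\theta z)$ for $a$. The resulting plan is fully stable. Letting $\theta\uparrow1$ and using (15) and Lemma 2, we obtain

$$\sup|1-a'\gamma|=\kappa_\nu/\delta \tag{16}$$

over fully stable linear plans.

Since $(I-\gamma a')S=\xi+\gamma(x+b'W+\epsilon^*)$,

$$\det\operatorname{var}(S)=\frac{\det\operatorname{var}(\xi+\gamma b'W+\gamma\epsilon^*)}{(1-a'\gamma)^2}.$$

The numerator depends only on $b$ and has infimum $D_0$. Stability depends only on $a$. The first claim follows from (16).

For fixed $a$ and $b$, the variance of $Y$ is a constant plus $\gamma_y^2\operatorname{var}(\epsilon^*)/(1-a'\gamma)^2$. The bound (14) equals $\gamma_y^2\{N_0+\operatorname{var}(\epsilon^*)\}\delta^2/\kappa_\nu^2$, and it applies to the variance because $x$ can put the mean on target. The second claim now also follows from (16). □

## 4 EXAMPLE

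In the following models, all means and targets are zero, the disturbances are independent, and $\epsilon^*=0$.

First, let $Y=X+W+\epsilon_1$ and $F_2=X+\epsilon_2$, where $W,\epsilon_1,\epsilon_2$ have unit variances. The two stable conditions coincide here. For $F=(Y,F_2)'$ and $a=0$, the formula of Kuroki and Cai gives $b=-1/2$ and variance $5/4$, whereas $b=-1$ gives variance $1$. The best $r$-stable linear plan using only $Y$ and $W$ has variance $1/(1+r)^2$. Corollary 1 gives

$$X=\tfrac12(Y+F_2-W)-(1+r)Y,\qquad \operatorname{var}(Y)=\frac1{2(1+r)^2}.$$

Measuring $F_2$ halves the variance, although $F_2$ has no effect on $Y$ in the original model.

Next, let $F_i=X_i+\epsilon_i$ for $i=1,2$, with disturbance variances $16$ and $1$, and let $H=I$. Two separate loops achieve at best $17/(1+r)^2$. The optimum (5) is $8/(1+r)^2$. For $r=0$, it is attained by

$$X=\begin{pmatrix}-0.6&1.2\\-0.3&0.6\end{pmatrix}F.$$

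The square of this matrix is zero, so the iteration reaches equilibrium in finitely many steps, and $\operatorname{var}(F)=4I$.

Finally, let $M=X+\epsilon_1$, $Y=0.6X+0.4M+\epsilon_2$ and $F=\{Y\}$, so that $\gamma=1$. Under $X=-cY$, the characteristic polynomial is $\lambda^3+0.6c\lambda+0.4c$. For $c\ge0$, the Schur–Cohn conditions reduce to $0.6c<1-0.16c^2$, that is, $c<5/4$. Thus $|a\gamma|<1$ is not necessary for full stability. The variance $\Omega/(1+c)^2$ approaches $16\Omega/81$, which is exactly (14) with $\kappa_3=9/4$.

The condition is not sufficient either. Replace the coefficients $(0.6,0.4)$ by $(2,-1)$ and take $X=Y/2$. Then $a\gamma=1/2$, but $\det(I-zA^*)=1-z^2+z^3/2$ has a zero in $(-1,0)$.

## 5 DISCUSSION

This paper determined the optimal control plan when the feedback coefficients are chosen together with the others. Stability limits variance reduction through the determinant of $I-L$. Under a bound on the loop gain this is the only obstacle, and the optimum can be computed from total effects and observational data. Under convergence of the whole matrix, the determinant is bounded in terms of the cycles of the diagram and $\delta$.

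Some limitations remain. For an individual model with arbitrary $F$, the bound (14) need not be attained. Finding the best fully stable plan is then a static output feedback problem. Stabilization by such feedback is NP-hard in general, even with one input (Löfberg, 2026), so we do not expect a general closed form, although we have not proved hardness for the present problem.

In addition, our loss places no cost on the treatments. When $Q$ is nonzero and singular, approaching (5) requires unbounded coefficients. With several treatments, the optimal $L$ constructed here has a repeated eigenvalue and can be sensitive to errors in $\Gamma$. A margin $r$ well below one is advisable when the total effects are estimated.

**REFERENCES**

Bentler, P. M. and Freeman, E. H. (1983). Tests for stability in linear structural equation systems. *Psychometrika*, **48**, 143-145.

Fang, S. (2014). Three laws of multivariable feedback systems, extended spectral flatness (extended Wiener entropy), 'uncertainty principles' in variance minimization, and performance limitations in minimum variance estimation/filtering. arXiv:1412.1056.

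Hosoe, S. (1980). Determination of generic dimensions of controllable subspaces and its application. *IEEE Transactions on Automatic Control*, **25**, 1192-1196.

Jiang, Y., Hager, W. W. and Li, J. (2005). The geometric mean decomposition. *Linear Algebra and its Applications*, **396**, 373-384.

Kuroki, M. (2012). Optimizing an external intervention using a structural equation model with an application to statistical process analysis. *Journal of Applied Statistics*, **39**, 673-694.

Kuroki, M. (2017). Counterfactual reasoning with disjunctive knowledge in a linear structural equation model. arXiv:1707.09506.

Kuroki, M. and Cai, Z. (2007). Evaluation of the causal effect of control plans in nonrecursive structural equation models. *Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.5272.

Kuroki, M. and Miyakawa, M. (2003). Covariate selection for estimating the causal effect of control plans using causal diagrams. *Journal of the Royal Statistical Society, Series B*, **65**, 209-222.

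Kuroki, M., Miyakawa, M. and Cai, Z. (2003). Joint causal effect in linear structural equation model and its application to process analysis. *Proceedings of the 9th International Workshop on Artificial Intelligence and Statistics*.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Martins, N. C. and Dahleh, M. A. (2008). Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Transactions on Automatic Control*, **53**, 1604-1615.

Qazi, M. A. (1992). On the maximum modulus of polynomials. *Proceedings of the American Mathematical Society*, **115**, 337-343.

Qazi, M. A. (2007). On the maximum modulus of polynomials. II. *Journal of Inequalities in Pure and Applied Mathematics*, **8**(3), Article 72.

Tanaka, K., Yagishita, A. and Miyakawa, M. (2011). Application of mathematical optimization procedures to intervention effects in structural equation models. arXiv:1103.0612.
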